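\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\link}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hist}{\mathbf{H}}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\Large \bf
A Comparison Proof of Throughput Optimality\\
for Backpressure Traffic Signal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wongpiromsarn, Uthaicharoenpong, Frazzoli, Wang and Wang showed that, in a model with bounded flows, unlimited link storage and i.i.d.\ traffic states, backpressure signal control stabilizes every arrival rate strictly interior to the capacity region.
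We give a short deterministic proof of their theorem.
We follow the distance between the backpressure network and a stable copy that receives the same vehicles and a few more.
The common arrivals cancel, and one telescoping inequality transfers stability from the copy on each sample path.
The argument uses no formula for the capacity region, no stationary randomized policy and no stochastic stability criterion.
When the region is specified by flow constraints instead, uncoupled constant-rate queues serve as the copy.
\end{abstract}

\section{Introduction}

Backpressure control sets the signals of a road network one junction at a time, using only local measurements.
Its main theoretical guarantee is that this costs no throughput.
Wongpiromsarn et al.\ \cite[Theorem~1]{WUFWW} proved this guarantee for a controller that respects minimum and maximum green times, assuming bounded flows, unlimited link storage and i.i.d.\ traffic states.
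The controller descends from the routing algorithm of Tassiulas and Ephremides \cite{TE92}, which was brought to traffic signals in \cite{ITSC12,Varaiya13}.

The proof in \cite{WUFWW} follows \cite{NMR05,GNT06} and has four steps.
The capacity region is described by flow constraints.
A feasible flow is turned into a stationary randomized policy.
That policy is used to bound the expected drift of a quadratic function of the queues.
Finally, a Lyapunov criterion turns the drift bound into stability.
Drift analysis is still the usual method in the traffic literature \cite[Section~3.4]{Review26}.
The drift computation is brief for i.i.d.\ arrivals, but it relies on the other three steps.
Moreover, correlated arrivals call for a drift over several slots \cite{GNT06}, and almost sure conclusions call for a further argument, such as the one given in \cite{Neely10b} under a fourth moment condition.

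Other approaches work with individual trajectories.
Fluid limits are used in \cite{DaiLin05}.
In \cite{RBM11}, rate stability, i.e., sublinear growth of the queues, is established on deterministic traffic traces.
For arbitrary or adversarial inputs, backpressure is compared with policies that look a fixed number of slots ahead in \cite{Neely10a}, with schedules that are feasible over windows in \cite{LJA12}, and with a clairvoyant policy in \cite{LM18}.
Closest in technique is the work on distances between max-weight trajectories: fluid trajectories do not move apart \cite{Sub10}, and the queues track a fluid trajectory up to the fluctuations of the arrivals \cite{STG19}.

The aim of this paper is to replace the four steps by one deterministic lemma.
By the definition of the capacity region, the hypothesis of the theorem says that some policy remains stable when a few vehicles are added to the arrivals.
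We run that policy beside backpressure and take the smoothed distance between the two queue vectors as a potential.
The common arrivals do not change this distance, so we never estimate them.
The distance changes by a bounded amount in every slot, and it falls whenever the backpressure queues are very long while the other queues are short.
Hence the backpressure queues are rarely very long.

The ingredients have precedents.
The maximizing property of backpressure is from \cite{TE92}.
Giving the competitor a slightly harder task is the idea of resource augmentation \cite{AL93,KP00}.
The distance to a moving competitor is a standard potential for online gradient descent \cite{Zinkevich03}, and the passage from a squared norm to a norm by concavity appears in, e.g., \cite{ES12}.
Our contribution is to combine them so that the theorem follows directly from the definition of the capacity region.
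We are not aware of an earlier proof of this kind.

Sections~\ref{sec:prelim} and~\ref{sec:prob} give the definitions and the model.
Section~\ref{sec:contr} recalls the controller and proves the comparison lemma.
Section~\ref{sec:eval} deduces the theorem and then treats the flow description of the region.
Section~\ref{sec:example} considers two variants of the model, Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:conclusions} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}

Time is divided into slots $t\in\naturals=\{0,1,\ldots\}$.
We write $\|\cdot\|$ for the Euclidean norm and $\ones$ for the all-ones vector.
Inequalities between vectors are componentwise.
The following three notions are those of \cite[Section~II]{WUFWW}.

\begin{definition}
\label{def:stable}
For a sequence of vectors $U(t)$, let
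\[
g_U(V)\triangleq\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}1_{[\|U(t)\|>V]}.
\]
The sequence is \emph{stable} if $g_U(V)\to0$ as $V\to\infty$.
A network is stable if its sequence of queue vectors is stable with probability~1.
\end{definition}

By a union bound, a sequence is stable if and only if each of its components is, which is the form used in \cite{WUFWW}.

\begin{definition}
\label{def:rate}
Let $\hist(t)$ be the history of slots $0,\ldots,t-1$.
A nonnegative scalar process $A(t)$ is \emph{admissible with rate} $\lambda$ if
\begin{itemize}
\item $\frac1n\sum_{t<n}\expect\{A(t)\}\to\lambda$;
\item $\expect\{A(t)^2\mid\hist(t)\}\le A_{max}^2$ for some constant $A_{max}$ and all $t$;
\item for each $\eta>0$ there is a $T$ such that
$\expect\{\sum_{j<T}A(t+j)\mid\hist(t)\}\le(\lambda+\eta)T$ for all $t$.
\end{itemize}
\end{definition}

As in \cite{WUFWW}, the arrivals to each queue are assumed to be admissible and \emph{rate ergodic}, i.e., their time averages converge to the rate with probability~1.

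\begin{definition}
\label{def:capacity}
The \emph{capacity region} $\Lambda$ is the closed set of arrival rate vectors such that
\begin{itemize}
\item[(i)] if some policy, possibly one that knows the future, makes the network stable, then $\lambda\in\Lambda$;
\item[(ii)] if $\lambda$ is strictly interior to $\Lambda$, then some policy that does not know the future makes the network stable.
\end{itemize}
As in the proof of \cite[Lemma~2]{WUFWW}, \emph{strictly interior} means that $\lambda+\epsilon\in\Lambda$ for some vector $\epsilon>0$.
\end{definition}

Our potential is the smoothed norm $\phi(x)\triangleq\sqrt{V^2+\|x\|^2}$, where $V>0$.
The triangle inequality and the inequality $\sqrt{v}-\sqrt{u}\le(v-u)/(2\sqrt u)$ give, respectively,
\begin{equation}
\label{eq:phi}
|\phi(x+h)-\phi(x)|\le\|h\|,
\qquad
\phi(x+h)-\phi(x)\le\frac{x\cdot h+\|h\|^2/2}{\phi(x)}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
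\section{The Traffic Signal Control Problem}
\label{sec:prob}

The network has links $\link_1,\ldots,\link_N$ of unlimited storage and junctions $1,\ldots,L$.
Link $\link_a$ holds $Q_a(t)\ge0$ vehicles at the start of slot $t$ and receives $A_a(t)$ vehicles from outside during the slot.
Exits are implicit in \cite{WUFWW}.
We represent them by an extra link $\link_0$ with $Q_0\equiv0$, which is not a component of any vector below.

Junction $i$ has a set $\M_i$ of movements $(\link_a,\link_b)$, a finite set $\Z_i$ of traffic states and a nonempty set $\mathbb{S}_i$ of split plans.
A split plan divides the slot among the phases, subject to the minimum and maximum green times; the structure of $\mathbb{S}_i$ will play no role.
Under plan $S_i$ and state $z_i$, movement $(\link_a,\link_b)$ can carry $\xi^i_{a,b}(S_i,z_i)\ge0$ vehicles.
The functions $\xi^i_{a,b}$ are bounded.
The arrivals and the state $z(t)=[z_i(t)]$ are exogenous, i.e., unaffected by the control.

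For $S=(S_1,\ldots,S_L)$, the outflow, inflow and net outflow of $\link_a$ are
\[
V^{out}_a\triangleq\sum_{i,b:\,(\link_a,\link_b)\in\M_i}\xi^i_{a,b}(S_i,z_i),
\qquad
V^{in}_a\triangleq\sum_{i,b:\,(\link_b,\link_a)\in\M_i}\xi^i_{b,a}(S_i,z_i)
\]
and $D_a(S,z)\triangleq V^{out}_a-V^{in}_a$.
With these evaluated at the plans and state of slot $t$, the queues obey
\begin{equation}
\label{eq:model}
Q_a(t+1)=\max\{Q_a(t)-V^{out}_a,\,0\}+V^{in}_a+A_a(t).
\end{equation}
This recursion is implicit in \cite{WUFWW}.
It is the conservation law (16)--(17) of that paper when the links hold enough vehicles, and squaring it gives the drift bound used there.
Section~\ref{sec:example} considers the variant in which a link that runs short also delivers less downstream.

Let $m\ge1$ bound every $V^{out}_a$ and $V^{in}_a$, and put $c\triangleq m\sqrt N$.
Let $\D(z)\subseteq[-m,m]^N$ be the closed convex hull of the vectors $D(S,z)$ as $S$ varies.
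Writing $D(t)=D(S(t),z(t))$ and $R_a(t)=\max\{V^{out}_a-Q_a(t),0\}$, we can put (\ref{eq:model}) in the form
\begin{equation}
\label{eq:dyn}
Q(t+1)=Q(t)+A(t)-D(t)+R(t).
\end{equation}
Here $R(t)\in[0,m]^N$, and $R_a(t)>0$ only if $Q_a(t)<m$. Therefore
\begin{equation}
\label{eq:R}
\|R(t)\|\le c,\qquad Q(t)\cdot R(t)\le c^2.
\end{equation}

\textbf{Traffic Signal Control Problem:}
Choose the split plans from the observed queues and traffic states so that the network is stable whenever $\lambda$ is strictly interior to $\Lambda$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Backpressure-based Traffic Signal Controller}
\label{sec:contr}

In slot $t$, the controller of \cite{WUFWW} gives junction $i$ a plan $S_i\in\mathbb{S}_i$ that maximizes the pressure relief
\[
\mathit{PR}^t_i(S_i)\triangleq\sum_{(\link_a,\link_b)\in\M_i}\big(Q_a(t)-Q_b(t)\big)\,\xi^i_{a,b}(S_i,z_i(t)).
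\]
As in \cite{WUFWW}, the maximum is taken to exist and ties are broken arbitrarily.
Collecting the coefficient of each $Q_a(t)$ shows that $\sum_i\mathit{PR}^t_i(S_i)=Q(t)\cdot D(S,z(t))$.
The controller maximizes each term on the left, so by linearity its net outflow satisfies
\begin{equation}
\label{eq:max}
Q(t)\cdot D(t)\ \ge\ Q(t)\cdot d\qquad\text{for all }d\in\D(z(t)).
\end{equation}

Now fix arbitrary sequences $A(t)$ and $z(t)$.
We call a sequence $Y(t)\in\reals^N$ a \emph{reference trajectory} with margin $\delta\in(0,1]$ if, for all $t$,
\begin{equation}
\label{eq:ref}
Y(t+1)=Y(t)+A(t)+\delta\ones-D'(t)+R'(t)
\end{equation}
for some $D'(t)\in\D(z(t))$ and $R'(t)\in[0,m]^N$.
One may think of $Y$ as a copy of the network, under any control, with an extra load $\delta$ on every link.

\begin{lemma}
\label{lem:comparison}
If there is a stable reference trajectory, then the backpressure queue sequence $Q(t)$ is stable.
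\end{lemma}

\begin{IEEEproof}
Let $X(t)=Q(t)-Y(t)$ and $h=X(t+1)-X(t)$.
We omit the argument $t$ where no confusion can arise.
Subtracting (\ref{eq:ref}) from (\ref{eq:dyn}) removes the arrivals:
\[
h=(D'-D)+R-R'-\delta\ones .
\]
Thus $\|h\|\le5c$.
By (\ref{eq:max}), (\ref{eq:R}), $Q\cdot R'\ge0$ and $Q\cdot\ones\ge\|Q\|$, we have $Q\cdot h\le c^2-\delta\|Q\|$.
Since $X\cdot h=Q\cdot h-Y\cdot h$, it follows that
\begin{equation}
\label{eq:key}
X\cdot h+\|h\|^2/2\ \le\ 14c^2+5c\|Y\|-\delta\|Q\|.
\end{equation}

Fix $V\ge K>0$. We claim that in every slot
\begin{equation}
\label{eq:step}
\phi(X(t+1))-\phi(X(t))\ \le\
\frac{14c^2+5cK}{V}-\frac\delta3\,1_{[\|Q(t)\|>V]}+6c\,1_{[\|Y(t)\|>K]}.
\end{equation}
If $\|Y\|>K$, the first bound in (\ref{eq:phi}) suffices, because $5c\le6c-\delta/3$.
If $\|Y\|\le K$, insert (\ref{eq:key}) into the second bound in (\ref{eq:phi}).
The claim follows because $\phi(X)\ge V$ always, while $\phi(X)\le V+\|Q\|+K\le3\|Q\|$ when $\|Q\|>V$.

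Average (\ref{eq:step}) over $t<n$.
The left side telescopes and is at least $-\phi(X(0))/n$.
Letting $n\to\infty$ gives
\[
\frac\delta3\,g_Q(V)\ \le\ \frac{14c^2+5cK}{V}+6c\,g_Y(K).
\]
Now let $V\to\infty$ and then $K\to\infty$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Controller Performance Evaluation}
\label{sec:eval}

\subsection{Maximum Throughput}

The following is \cite[Theorem~1]{WUFWW}.
That the traffic state is i.i.d.\ means, as usual, that $z(t)$ has a fixed law $\pi$ and is independent of $\hist(t)$.

\begin{theorem}
\label{thm:main}
Consider the network of Section~\ref{sec:prob}, with i.i.d.\ traffic states and admissible, rate ergodic arrivals of rate $\lambda$.
If $\lambda+\epsilon\in\Lambda$ for some $\epsilon>0$, then the network is stable under backpressure control.
\end{theorem}

\begin{IEEEproof}
Choose $\delta\in(0,1]$ with $2\delta\ones\le\epsilon$.
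In a copy of the network with the same traffic states and arrivals, add
$\lfloor\delta(t+1)\rfloor-\lfloor\delta t\rfloor\in\{0,1\}$
vehicles to every link in slot $t$.
Over any $T$ consecutive slots, the number added to a link is within $1$ of $\delta T$.
So the new arrivals are admissible and rate ergodic with rate $\lambda+\delta\ones$, which is strictly interior to $\Lambda$.
By Definition~\ref{def:capacity}, some policy makes the queues $Q'(t)$ of the copy stable.

By (\ref{eq:dyn}) applied to the copy, the sequence
$Y(t)=Q'(t)+(\delta t-\lfloor\delta t\rfloor)\ones$
satisfies (\ref{eq:ref}).
It stays within $\sqrt N$ of $Q'(t)$, so it is stable with probability~1.
Apply Lemma~\ref{lem:comparison} on each sample path where it is stable.
\end{IEEEproof}

\subsection{The Flow Description of the Capacity Region}
\label{sec:flow}

The proof of Theorem~\ref{thm:main} is complete.
One may still ask whether a region with the properties in Definition~\ref{def:capacity} exists, or prefer to specify the region by flow constraints as in \cite[Lemma~2]{WUFWW}.
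Lemma~\ref{lem:comparison} settles both points without appeal to that result.

Let $\Lambda_f$ be the set of vectors $\lambda\ge0$ such that
\begin{equation}
\label{eq:flow}
\lambda\le\sum_z\pi_z\,d(z)\qquad\text{for some choice of }d(z)\in\D(z).
\end{equation}
This set is closed because each $\D(z)$ is compact.
Net outflow is linear in the movement flows, so every rate vector allowed by the flow constraints of \cite{WUFWW} satisfies (\ref{eq:flow}) with equality.

Our reference trajectory will consist of $N$ separate queues, each served at a constant rate.
The stability of such a queue is classical (cf.\ \cite[Chapter~3]{GNT06}).
For completeness we prove the almost sure form.
We use the strong law for martingales \cite[Section~VII.9]{Feller}: if $(\mathcal F_k)$ is a filtration, $\zeta_k$ is $\mathcal F_{k+1}$-measurable and $\sup_k\expect\{\zeta_k^2\}<\infty$, then
$\frac1n\sum_{k<n}(\zeta_k-\expect\{\zeta_k\mid\mathcal F_k\})\to0$ with probability~1.

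\begin{lemma}
\label{lem:single}
Let the scalar process $A(t)$ be admissible with rate less than $\mu$.
Then the queue given by $U(0)=0$ and $U(t+1)=\max\{U(t)-\mu,0\}+A(t)$ is stable with probability~1.
\end{lemma}

\begin{IEEEproof}
Choose $T$ and $\gamma>0$ with $\expect\{\sum_{j<T}A(t+j)\mid\hist(t)\}\le\mu T-\gamma$ for all $t$.
Put $u_k=U(kT)$, $h_k=u_{k+1}-u_k$ and $\mathcal F_k=\hist(kT)$.
Since $|h_k|\le\mu T+\sum_{j<T}A(kT+j)$, we have $\expect\{h_k^2\mid\mathcal F_k\}\le\sigma^2$ with $\sigma=(\mu+A_{max})T$.

If $u_k\ge\mu T$, no service is wasted in the next $T$ slots, so $\expect\{h_k\mid\mathcal F_k\}\le-\gamma$.
Otherwise $u_k\expect\{h_k\mid\mathcal F_k\}\le\sigma^2$.
Let $V\ge\mu T$ and $\zeta_k=\phi(u_{k+1})-\phi(u_k)$.
Then (\ref{eq:phi}) gives $|\zeta_k|\le|h_k|$ and
\[
\expect\{\zeta_k\mid\mathcal F_k\}\le\frac{2\sigma^2}{V}-\frac\gamma2\,1_{[u_k>V]}.
\]
As $\sum_{k<n}\zeta_k=\phi(u_n)-\phi(0)\ge0$, the strong law yields $g_u(V)\le4\sigma^2/(\gamma V)$ with probability~1.
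Finally, $U(t)\le u_{k+1}+\mu T$ for $kT<t\le(k+1)T$, so $g_U(V+\mu T)\le g_u(V)$.
Let $V\to\infty$ through the integers.
\end{IEEEproof}

\begin{theorem}
\label{thm:flow}
Consider the network of Section~\ref{sec:prob}, with i.i.d.\ traffic states and admissible, rate ergodic arrivals of rate $\lambda$.
\begin{itemize}
\item[(a)] If $\lambda+\epsilon\in\Lambda_f$ for some $\epsilon>0$, then the network is stable under backpressure control.
\item[(b)] If the network is stable under some policy, then $\lambda\in\Lambda_f$.
\end{itemize}
In particular, $\Lambda_f$ has both properties in Definition~\ref{def:capacity}.
\end{theorem}

\begin{IEEEproof}
(a) Choose $\delta\in(0,1]$ and $d(z)\in\D(z)$ with $\lambda+2\delta\ones\le\sum_z\pi_zd(z)$.
Let $Y(0)=0$ and
\[
Y_a(t+1)=\max\{Y_a(t)-(m-\delta),\,0\}+\big[A_a(t)+m-d_a(z(t))\big].
\]
This is (\ref{eq:ref}) with $D'(t)=d(z(t))$ and $R'_a(t)=\max\{m-\delta-Y_a(t),0\}$.
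The bracket is the sum of the admissible processes $A_a(t)$ and $m-d_a(z(t))$, so it is admissible, and its rate is at most $m-2\delta$.
Hence each $Y_a$ is stable by Lemma~\ref{lem:single}, and Lemma~\ref{lem:comparison} applies.

(b) Take a sample path on which $Q$ is stable, the arrival averages tend to $\lambda$, and the frequency $\pi^n_z$ of each state $z$ in the first $n$ slots tends to $\pi_z$.
Sum (\ref{eq:dyn}), use $Q(0)\ge0$ and $R(t)\ge0$, and group the slots by state to obtain
\[
\frac1n\sum_{t<n}A(t)\le\frac{Q(n)}n+\sum_z\pi^n_z\,d^n(z),\qquad d^n(z)\in\D(z).
\]
By stability, $Q(n)$ is bounded along a subsequence.
Along a further subsequence every $d^n(z)$ converges, and the limit is (\ref{eq:flow}).
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:example}

First, suppose that $z(t)$ is a finite irreducible Markov chain with respect to the history, with stationary law $\pi$.
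The state frequencies tend to $\pi$ with probability~1, and their expectations do so uniformly over the finitely many starting states.
Thus $m-d_a(z(t))$ is still admissible, and both theorems hold with the same proofs.

Second, suppose that a link with $Q_a(t)<V^{out}_a$ delivers only the $Q_a(t)$ vehicles it holds, divided in any way among its movements within the limits $\xi^i_{a,b}$.
Then (\ref{eq:dyn}) holds with each $R_a(t)$ reduced by the missing inflow of $\link_a$, which lies in $[0,m]$.
The bounds (\ref{eq:R}) survive, and Lemma~\ref{lem:comparison} uses nothing else about $R$.
So Theorem~\ref{thm:flow}(a) holds for these dynamics too, and with it the theorem of \cite{WUFWW} for the flow region of that paper.

For this variant the hypothesis does have to refer to the flow region.
Take four links and two junctions, each with one active phase and one phase that moves nothing, and no limits on green time.
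When active for a fraction $s$ of the slot, junction~1 can move $s$ vehicles along $(\link_1,\link_0)$ and $2s$ along $(\link_3,\link_2)$.
Junction~2 does the same along $(\link_2,\link_0)$ and $(\link_4,\link_1)$.
Start empty, and let one vehicle enter each of $\link_1$ and $\link_2$ in every even slot.
Keeping both junctions active keeps the queues bounded, even with one more vehicle per link in every fifth slot.
But when $Q_1=Q_2=q>0$ and $Q_3=Q_4=0$, the pressure relief at each junction is $-qs$, so backpressure never serves a vehicle.
This agrees with Theorem~\ref{thm:flow}(a), since here $\Lambda_f=\{0\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} keeps the maximizing property (\ref{eq:max}) from the usual proof.
It is simpler in three respects.
\begin{enumerate}
\item No description of the region:
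Any stable competitor will do, so there is no need to extract limiting flows from it or to rebuild it as a stationary randomized policy.
The flow description becomes a consequence of the comparison lemma, and the only queue that is analyzed probabilistically in deriving it is a single queue with a constant service rate.

\item No estimates on the arrivals:
The computation in \cite{WUFWW} uses a uniform bound on $A_a(t)$ and replaces $\expect\{A_a(t)\mid Q(t)\}$ by $\lambda_a$.
General admissible arrivals need more work along that route.
In Lemma~\ref{lem:comparison} the arrivals cancel in the first line, so unbounded and correlated arrivals are covered at no cost.

\item No change of stability notion:
Definition~\ref{def:stable} concerns the fraction of slots in which the queues are long, and (\ref{eq:step}) counts those slots directly.
No criterion is needed to pass from expected drift to sample paths.
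\end{enumerate}

The same computation handles average queue lengths.
If $Y(0)=Q(0)$, the left side of (\ref{eq:key}) sums over $t<n$ to $\|X(n)\|^2/2\ge0$, so
\[
\frac\delta n\sum_{t<n}\|Q(t)\|\le14c^2+\frac{5c}n\sum_{t<n}\|Y(t)\|.
\]
Taking expectations shows that Theorem~\ref{thm:main} also holds if stability, both there and in Definition~\ref{def:capacity}, means a bounded time average of the expected queue lengths, as in \cite{Varaiya13,GNT06}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Work}
\label{sec:conclusions}

In the model of Section~\ref{sec:prob}, backpressure is stable on every sample path on which some control is stable with a slightly larger load on each link.
The throughput theorem of \cite{WUFWW} follows from this fact and the definition of the capacity region.
The argument needs unlimited link storage, and it needs the two networks to see the same traffic states.
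It would be of interest to find a comparison of this kind for links of finite capacity, or for traffic states that depend on the queues.

\end{document}
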